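\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Quadratic Thinning Inequality and\\ Lower Bounds on Information Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the information divergence from a finite point process on a compact metric space to the class of mixed Poisson (Cox) processes. We prove that thinning with retention probability $t$ multiplies this divergence by at most $t^{2}$. For vectors of counts with finite second moments, the divergence divided by $t^{2}$ decreases, as $t\downarrow0$, to a function of the first two moments. This function is a tight lower bound, and when it is positive it determines the rate of convergence. If the covariance is dominated by the Poisson covariance, the bound equals the two-body entropy. This extends the Poisson--Charlier inequality of degree 2 to every dimension. The proof is based on a sharp stability theorem for Wu's logarithmic Sobolev inequality for Poisson vectors. A Gaussian version of the thinning inequality follows as a limit.
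\end{abstract}

\section{Introduction and notations}

Harremo\"es and Vignat \cite{HV} gave lower bounds on information divergence in terms of moments of orthogonal polynomials, under a sign condition on the moment. Their purpose was to identify rates of convergence in limit theorems. The model for such bounds is the inequality
\begin{equation}
D(X\Vert\Po(\lambda))\geq\frac14\Bigl(1-\frac{\Var(X)}{\lambda}\Bigr)^{2}
\qquad\text{if }\Var(X)\leq\E[X]=\lambda,\label{eq:HJK}
\end{equation}
which Harremo\"es, Johnson and Kontoyiannis \cite[Thm.~3]{HJK} proved by a partly numerical case analysis.

Let $t\circ X$ denote the \emph{thinning} of $X$, in which each point is kept independently with probability $t$. Thinning multiplies the right-hand side of \eqref{eq:HJK} by $t^{2}$. For the left-hand side, Yu \cite{Yu} proved
\[
D(t\circ X\Vert\Po(t\lambda))\leq t\,D(X\Vert\Po(\lambda)),
\]
and here the factor $t$ cannot be improved. We show that the mismatch disappears when the Poisson family is replaced by the class $\mathcal{C}$ of its mixtures. Put $\Delta(X)=\inf_{Q\in\mathcal{C}}D(X\Vert Q)$. Our main result, Theorem~\ref{thm:main}, is that
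\begin{equation}
\Delta(t\circ X)\leq t^{2}\,\Delta(X),\qquad0<t\leq1,\label{eq:main}
\end{equation}
for every finite point process on a compact metric space. No condition on moments or on dependence is needed. As far as we know, \eqref{eq:main} is new even for a single integer valued variable.

Lower bounds in terms of moments are the limiting case $t\downarrow0$ of \eqref{eq:main}. Theorem~\ref{thm:moment} identifies the limit for every vector of counts with finite second moments. Suppose that a process has intensity $\lambda$ and pair correlation $g$, and that no linear statistic has larger variance than it has under $\Po(\lambda)$. Then the bound reads
\begin{equation}
D(X\Vert\Po(\lambda))\geq\Delta(X)\geq\frac12\iint(g\ln g-g+1)\,\mathrm{d}\lambda\,\mathrm{d}\lambda
\geq\frac14\iint(g-1)^{2}\,\mathrm{d}\lambda\,\mathrm{d}\lambda.\label{eq:two}
\end{equation}
On a one-point space this contains \eqref{eq:HJK}. Up to sign, the first integral expression is the \emph{two-body entropy} of the theory of liquids \cite{NG,BE}. There it is used as an approximation; see \cite{AD} for related estimates from the structure factor.

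Mecke \cite{Mecke} and Kallenberg \cite{Kal} showed that $\mathcal{C}$ is the class of limits under thinning, so \eqref{eq:main} can be read as a quantitative form of their results. The main step in our proof is Theorem~\ref{thm:stab}: for Poisson vectors of any dimension, the deficit in Wu's inequality \cite{Wu} is at least $\Delta$. Stability of Wu's inequality was studied in \cite{ALS} in dimension one under a log-concavity assumption. In the Gaussian setting, Eldan, Lehec and Shenfeld \cite{ELS} proposed to measure stability by the distance to mixtures. Fathi, Indrei and Ledoux \cite{FIL} improved the Gaussian logarithmic Sobolev constant for distributions that satisfy a Poincar\'e inequality, and Lemmas~\ref{lem:descent} and~\ref{lem:double} adapt their argument. The study of minimizers of logarithmic Sobolev functionals goes back to Rothaus \cite{Rot}.

A \emph{point process} is a random finite counting measure on a compact metric space. If the space has $d$ points, this is a random vector in $\N^{d}$. The Poisson process whose intensity is the finite measure $z$ is denoted $\Po(z)$, and $\mathcal{C}$ consists of all mixtures $\int\Po(z)\,\mathrm{d}\pi(z)$. For $d=1$ it includes the geometric and negative binomial distributions. We do not distinguish between a random element $X$ and its distribution $P$ in the notation, and $P_{t}$ is the distribution of $t\circ X$. For $k\in\N^{d}$ we write $|k|=\sum k_{i}$ and $k!=\prod k_{i}!$, and $e_{i}$ is the $i$th unit vector. A set $\Omega\subseteq\N^{d}$ is a \emph{lower set} if $k+e_{i}\in\Omega$ implies $k\in\Omega$ for all $k\in\N^d$ and all $i$.

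We use the functions
\[
\psi(a,b)=a\ln\frac{a}{b}-a+b,\qquad\Ent_{P}F=\E_{P}[F\ln F]-\E_{P}[F]\ln\E_{P}[F],
\]
where $\psi(0,b)=b$, and $\psi(a,0)=\infty$ for $a>0$. The function $\psi$ is nonnegative, lower semicontinuous, jointly convex and homogeneous of degree one. Besides convexity and data processing, two standard facts are needed. Divergence is jointly lower semicontinuous under weak convergence on a Polish space \cite{Posner}. For a function of independent variables, $\Ent$ is at most the sum of the expected entropies in the single variables \cite[Thm.~4.10]{BLM}.

\section{Moment calculations}\label{sec:calc}

For a distribution $P$ on $\N^{d}$ put
\[
\lambda_{i}=\E[X_{i}],\qquad m_{ij}=\E[X_{i}X_{j}]-\delta_{ij}\lambda_{i},\qquad
I_{z}(P)=\sum_{i,k}\psi\bigl((k_{i}+1)P(k+e_{i}),\,z_{i}P(k)\bigr).
\]
We abbreviate $U(P)=D(P\Vert\Po(\lambda))$ and $I(P)=I_{\lambda}(P)$. In this section $P$ has finite support. Then
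\begin{equation}
D(P\Vert\Po(z))=U(P)+\sum_{i}\psi(\lambda_{i},z_{i}),\qquad
I_{z}(P)=I(P)+\sum_{i}\psi(\lambda_{i},z_{i}),\label{eq:pyth}
\end{equation}
and $I(P)$ is finite exactly when the support of $P$ is a lower set.

Let $G$ be the probability generating polynomial of $P$, and let $\Omega$ be the smallest lower set containing the support. With $a_{t}(k)=\partial^{k}G(1-t,\dots,1-t)$ we have
\begin{equation}
P_{t}(k)=\frac{t^{|k|}}{k!}\,a_{t}(k).\label{eq:Pt}
\end{equation}
For $0\leq t<1$ the number $a_{t}(k)$ is positive on $\Omega$ and zero elsewhere. For $k\in\Omega$ we define, suppressing $t$,
\[
r_{i}(k)=\frac{a_{t}(k+e_{i})}{a_{t}(k)},\qquad q_{ij}(k)=\frac{a_{t}(k+e_{i}+e_{j})}{a_{t}(k)}.
\]
Write $\E_{t}$ for the mean under $P_{t}$. From \eqref{eq:Pt} and Taylor's formula for $\partial_{i}G$ and $\partial_{i}\partial_{j}G$ we get
\begin{equation}
(k_{i}+1)P_{t}(k+e_{i})=t\,r_{i}(k)P_{t}(k),\qquad\E_{t}[r_{i}]=\lambda_{i},\qquad\E_{t}[q_{ij}]=m_{ij}.\label{eq:mecke}
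\end{equation}
Derivatives along thinning were computed for $d=1$ in \cite{Yu}. We need them in the following form.

\begin{lem}\label{lem:der}
The function $u(t)=U(P_{t})$ is continuous on $[0,1]$, and for $0\leq t<1$
\begin{equation}
u'(t)=\sum_{i}\Ent_{P_{t}}r_{i},\qquad
u''(t)=\sum_{i,j}\E_{t}\bigl[\psi(q_{ij},r_{i}r_{j})\bigr],\qquad
I(P_{t})=t\,u'(t).\label{eq:der}
\end{equation}
Moreover $u(0)=u'(0)=0$. If the support of $P$ is a lower set, then \eqref{eq:der} also holds at $t=1$.
\end{lem}
\begin{IEEEproof}
Continuity is clear because $\Omega$ is finite. We have $\partial_{t}a_{t}(k)=-\sum_{j}a_{t}(k+e_{j})$. Differentiating \eqref{eq:Pt} therefore gives, for any function $\phi_{t}$ on $\Omega$ that is smooth in $t$,
\begin{equation}
\frac{\mathrm{d}}{\mathrm{d}t}\E_{t}[\phi_{t}]
=\E_{t}\Bigl[\partial_{t}\phi_{t}+\sum_{j}r_{j}\bigl(\phi_{t}(\cdot+e_{j})-\phi_{t}\bigr)\Bigr].\label{eq:fwd}
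\end{equation}
Terms with $r_{j}=0$ are omitted. Now
\[
u(t)=\E_{t}[\ln a_{t}]-t\sum_{i}(\lambda_{i}\ln\lambda_{i}-\lambda_{i}).
\]
Taking $\phi_{t}=\ln a_{t}$ in \eqref{eq:fwd} we find
\[
u'(t)=\sum_{i}\E_{t}[r_{i}\ln r_{i}-r_{i}]-\sum_{i}(\lambda_{i}\ln\lambda_{i}-\lambda_{i})=\sum_{i}\Ent_{P_{t}}r_{i}.
\]
Next take $\phi_{t}=r_{i}\ln r_{i}-r_{i}$. We have $r_{j}\,r_{i}(\cdot+e_{j})=q_{ij}$ and $\partial_{t}r_{i}=\sum_{j}(r_{i}r_{j}-q_{ij})$. Where $r_{i}>0$, the integrand in \eqref{eq:fwd} is
\[
\sum_{j}\Bigl((r_{i}r_{j}-q_{ij})\ln r_{i}+q_{ij}\ln\frac{q_{ij}}{r_{j}}-q_{ij}-r_{i}r_{j}\ln r_{i}+r_{i}r_{j}\Bigr)
=\sum_{j}\psi(q_{ij},r_{i}r_{j}).
\]
If $r_{i}(k)=0$, then $r_{i}(k)$ and $q_{ij}(k)$ vanish for all $t$, and so does the integrand. This proves the formula for $u''$. Finally, \eqref{eq:mecke} gives $I(P_{t})=\sum_{i}\E_{t}[\psi(tr_{i},t\lambda_{i})]=tu'(t)$.

The values at $0$ follow because $P_{0}$ is the point mass at $0$. If the support of $P$ is $\Omega$, then $a_{1}>0$ on $\Omega$ and the calculation is valid at $t=1$.
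\end{IEEEproof}

\section{General results for mixed Poisson distributions}

\subsection{The divergence as a convex envelope}

For $P$ on $\N^{d}$, let $P^{(n)}$ denote $P$ conditioned on $|k|\leq n$. The third part of the next lemma is a form of the duality for mixture likelihoods \cite{Lindsay}.

\begin{lem}\label{lem:env}
The functional $\Delta$ has the following properties.
\begin{enumerate}
\item It is convex and weakly lower semicontinuous. It does not increase under thinning or under measurable maps of the underlying space.
\item For $P$ on $\N^{d}$ we have $\Delta(P^{(n)})\to\Delta(P)$.
\item On the simplex of distributions on a finite set $\Omega\subset\N^{d}$, it is the largest convex function below $U$. It is also the supremum of the affine functions below $U$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
1) The class $\mathcal{C}$ is convex and is preserved by thinning and by maps of the space. So only semicontinuity needs proof. Let $R_{n}\to P$ weakly, and let $Q_{n}\in\mathcal{C}$ have mixing measures $\pi_{n}$.

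The finite measures and the finite counting measures form locally compact spaces in the weak topology. Compactify each by a point $\infty$, and put $\Po(\infty)=\delta_{\infty}$. The map $z\mapsto\Po(z)$ is then continuous. Every subsequence of $(\pi_{n})$ has a convergent subsequence, along which
\[
Q_{n}\to cQ+(1-c)\delta_{\infty}
\]
for some $Q\in\mathcal{C}$ and $c\in[0,1]$. Along this subsequence
\[
\liminf D(R_{n}\Vert Q_{n})\geq D(P\Vert Q)-\ln c\geq\Delta(P).
\]

2) If $D(P\Vert Q)<\infty$, then $D(P^{(n)}\Vert Q)\to D(P\Vert Q)$. Hence $\limsup\Delta(P^{(n)})\leq\Delta(P)$, and part 1 gives the opposite bound.

3) The function $U$ is continuous on the compact simplex. Its largest convex minorant is therefore lower semicontinuous and equals the supremum of its affine minorants. Since $\Delta$ is convex and $\Delta\leq U$, it remains to show that $\Delta$ dominates every affine minorant.

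Suppose that $\E_{R}[L]\leq U(R)$ for all $R$ on $\Omega$. By \eqref{eq:pyth} we have $\E_{R}[L]\leq D(R\Vert\Po(z))$ for every $z$. Taking $R$ proportional to $e^{L}\Po(z)$ on $\Omega$ gives
\[
\sum_{k\in\Omega}e^{L(k)}\Po(z)(k)\leq1,
\]
and this is trivial if $\Po(z)(\Omega)=0$. By integration the same bound holds for every $Q\in\mathcal{C}$ in place of $\Po(z)$. The log-sum inequality then yields $D(P\Vert Q)\geq\E_{P}[L]$ for every $P$ on $\Omega$.
\end{IEEEproof}

\subsection{Stability of Wu's inequality}

Let the support of $P$ be a finite lower set. For a positive function $F$ on this set put
\[
\mathcal{E}_{P}(F)=\sum_{k}P(k)\sum_{i}k_{i}\,\psi\bigl(F(k),F(k-e_{i})\bigr),
\]
where terms with $k_{i}=0$ are omitted. We say that $P$ has property (LS) if
\begin{equation}
\Ent_{P}F\leq\mathcal{E}_{P}(F)\qquad\text{for all }F>0.\tag{LS}
\end{equation}
Wu \cite{Wu} proved the same inequality for Poisson distributions. We shall show that (LS) implies $I\geq2U$, and that it suffices to consider distributions with this property. The two-point identity in the next proof is used in a similar way by Chafa\"{\i} \cite{Chafai}.

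\begin{lem}\label{lem:descent}
If $P$ has property (LS), then so has $P_{t}$ for $0<t\leq1$.
\end{lem}
\begin{IEEEproof}
The distributions $P$ and $P_t$ have the same support. Put $\bar{F}(k)=\E[F(t\circ k)]$. Then
\begin{equation}
\Ent_{P_{t}}F=\Ent_{P}\bar{F}+\sum_{k}P(k)\Ent F(t\circ k).\label{eq:chain}
\end{equation}
Fix $k$. For each $i$ with $k_{i}\geq1$ let $Y_i=t\circ(k-e_{i})$, and put
\[
\alpha_{i}=F(Y_i+e_{i}),\qquad\beta_{i}=F(Y_i),\qquad\gamma_{i}=t\alpha_{i}+(1-t)\beta_{i}.
\]
Then $\bar{F}(k)=\E[\gamma_{i}]$ and $\bar{F}(k-e_{i})=\E[\beta_{i}]$. By convexity,
\[
\psi\bigl(\bar{F}(k),\bar{F}(k-e_{i})\bigr)\leq\E[\psi(\gamma_{i},\beta_{i})].
\]
The vector $t\circ k$ is a function of $|k|$ independent Bernoulli variables. Subadditivity of entropy gives
\[
\Ent F(t\circ k)\leq\sum_{i}k_{i}\,\E\bigl[t\alpha_{i}\ln\alpha_{i}+(1-t)\beta_{i}\ln\beta_{i}-\gamma_{i}\ln\gamma_{i}\bigr].
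\]
We also have the identity
\[
\psi(\gamma_{i},\beta_{i})+t\alpha_{i}\ln\alpha_{i}+(1-t)\beta_{i}\ln\beta_{i}-\gamma_{i}\ln\gamma_{i}=t\,\psi(\alpha_{i},\beta_{i}).
\]
Applying (LS) to $\bar{F}$ in \eqref{eq:chain}, we obtain
\[
\Ent_{P_{t}}F\leq\sum_{k}P(k)\sum_{i}tk_{i}\,\E[\psi(\alpha_{i},\beta_{i})].
\]
For $K=t\circ k$ and any function $\phi$ we have $\E[K_{i}\phi(K)]=tk_{i}\E[\phi(Y_i+e_{i})]$. Hence the right-hand side equals $\mathcal{E}_{P_{t}}(F)$.
\end{IEEEproof}

\begin{lem}\label{lem:double}
If $P$ has property (LS), then $I(P)\geq2U(P)$.
\end{lem}
\begin{IEEEproof}
Apply (LS) for $P_{t}$ to the function $r_{i}+\varepsilon$. Use $\psi(a+\varepsilon,b+\varepsilon)\leq\psi(a,b)$, and let $\varepsilon\downarrow0$. By \eqref{eq:mecke} the result is
\[
\Ent_{P_{t}}r_{i}\leq t\sum_{j}\E_{t}\bigl[r_{j}\,\psi\bigl(r_{i}(\cdot+e_{j}),r_{i}\bigr)\bigr]
=t\sum_{j}\E_{t}[\psi(q_{ij},r_{i}r_{j})].
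\]
Summing over $i$ and using Lemma~\ref{lem:der} gives $u'(t)\leq tu''(t)$. So $u'(t)/t$ is nondecreasing on $(0,1]$, and
\[
U(P)=\int_{0}^{1}u'(t)\,\mathrm{d}t\leq\frac{u'(1)}{2}=\frac{I(P)}{2}.
\]
\end{IEEEproof}

\begin{lem}\label{lem:min}
Let $\Omega$ be a nonempty finite lower set and let $L:\Omega\to\R$. The functional
\[
J(R)=I(R)-U(R)-\E_{R}[L]
\]
attains its minimum over the distributions on $\Omega$. Every minimizer has property (LS).
\end{lem}
\begin{IEEEproof}
The functional is lower semicontinuous on a compact simplex, and it is finite at the point mass at $0$. So a minimizer exists. Any minimizer $P$ has $I(P)<\infty$, so its support is a lower set.

Let $R$ have the same support as $P$. The terms $\sum\lambda_{i}\ln\lambda_{i}$ in $I(R)$ and $U(R)$ cancel, and
\[
J(R)=\sum_{k,i}k_{i}R(k)\ln\frac{k_{i}R(k)}{R(k-e_{i})}-\sum_{k}R(k)\ln\bigl(k!\,R(k)\bigr)-\sum_{k}R(k)\bigl(|k|+L(k)\bigr).
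\]
Substitute $R=FP$, where $F>0$ and $\E_{P}[F]=1$. The only terms that are not linear in $F$ are
\[
\sum_{k,i}k_{i}P(k)F(k)\ln\frac{F(k)}{F(k-e_{i})}\qquad\text{and}\qquad-\E_{P}[F\ln F].
\]
The first of these differs from $\mathcal{E}_{P}(F)$ by a linear function of $F$. Hence
\[
J(FP)=\mathcal{E}_{P}(F)-\Ent_{P}F+\ell(F)
\]
with $\ell$ linear.

Both $\mathcal{E}_{P}$ and $\Ent_{P}$ vanish at $F=1$ together with their first derivatives. Since $F=1$ is an interior minimum, $\ell$ is constant on the hyperplane $\E_{P}[F]=1$. The minimum is global, so
\[
\mathcal{E}_{P}(F)-\Ent_{P}F=J(FP)-J(P)\geq0.
\]
The normalization of $F$ is removed by homogeneity.
\end{IEEEproof}

\begin{thm}\label{thm:stab}
For every distribution $P$ on $\N^{d}$ and every $z\in(0,\infty)^{d}$,
\begin{equation}
D(P\Vert\Po(z))+\Delta(P)\leq I_{z}(P).\label{eq:stab}
\end{equation}
Equivalently, if $F$ is the density of $P$ with respect to $\Po(z)$, then
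\[
\Ent_{\Po(z)}F+\Delta(P)\leq\sum_{i}z_{i}\,\E_{\Po(z)}\bigl[\psi\bigl(F(\cdot+e_{i}),F\bigr)\bigr].
\]
\end{thm}
\begin{IEEEproof}
First let $P$ be concentrated on a finite lower set $\Omega$. By \eqref{eq:pyth} we have to prove
\begin{equation}
I(P)-U(P)\geq\Delta(P).\label{eq:stab0}
\end{equation}
Let $R\mapsto\E_{R}[L]$ be an affine minorant of $U$ on the distributions on $\Omega$, and let $P^{*}$ minimize the corresponding functional $J$. Lemmas~\ref{lem:min} and~\ref{lem:double} give
\[
I(P)-U(P)-\E_{P}[L]\geq J(P^{*})\geq U(P^{*})-\E_{P^{*}}[L]\geq0.
\]
Taking the supremum over $L$ and using Lemma~\ref{lem:env} proves \eqref{eq:stab0}.

For general $P$, homogeneity of $\psi$ gives
\[
I_{z}(P^{(n)})\leq\frac{I_{z}(P)+P(|k|=n)\sum_{i}z_{i}}{P(|k|\leq n)}.
\]
Thus $\limsup I_{z}(P^{(n)})\leq I_{z}(P)$. Both terms on the left of \eqref{eq:stab} are lower semicontinuous, so the inequality passes to the limit.
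\end{IEEEproof}

Without the term $\Delta(P)$ this is Wu's inequality. Section~\ref{sec:counter} shows that the coefficient of $\Delta(P)$ is optimal.

\subsection{The quadratic thinning inequality}

\begin{thm}\label{thm:main}
For every finite point process $X$ on a compact metric space and $0<t\leq1$,
\[
\Delta(t\circ X)\leq t^{2}\Delta(X).
\]
Consequently $t^{-2}\Delta(t\circ X)$ is a nondecreasing function of $t$.
\end{thm}
\begin{IEEEproof}
First let $P$ have finite support in $\N^{d}$, and put $u(s)=U(P_{s})$. For $t\leq s<1$, Lemma~\ref{lem:der} and \eqref{eq:stab0} give
\[
su'(s)-u(s)=I(P_{s})-U(P_{s})\geq\Delta(P_{s})\geq\Delta(P_{t}).
\]
Hence $(u(s)/s)'\geq\Delta(P_{t})/s^{2}$. Integrate from $t$ to $1$ and use $u(t)\geq\Delta(P_{t})$. This gives
\[
U(P)\geq\frac{u(t)}{t}+\Bigl(\frac1t-1\Bigr)\Delta(P_{t})\geq\Bigl(\frac2t-1\Bigr)\Delta(P_{t}).
\]
The right-hand side is a convex function of $P$. By the third part of Lemma~\ref{lem:env}, the inequality improves to
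\[
\Delta(P)\geq\Bigl(\frac2t-1\Bigr)\Delta(P_{t}).
\]
Apply this $n$ times with $t^{1/n}$ in place of $t$. We obtain
\[
\Delta(P)\geq\bigl(2t^{-1/n}-1\bigr)^{n}\Delta(P_{t}),
\]
and the factor tends to $t^{-2}$ as $n\to\infty$.

For an arbitrary $P$ on $\N^{d}$, apply the result to $P^{(n)}$. The thinnings of $P^{(n)}$ converge to $P_{t}$, so the first two parts of Lemma~\ref{lem:env} give the claim.

On a compact metric space, choose measurable maps $\phi_{n}$ of finite range that move each point by at most $1/n$. They commute with thinning, and $\phi_{n}(t\circ X)$ converges weakly to $t\circ X$. Regarding $\phi_n(X)$ as a process on the range of $\phi_n$, we get
\[
\Delta(t\circ X)\leq\liminf\Delta\bigl(t\circ\phi_{n}(X)\bigr)\leq t^{2}\liminf\Delta\bigl(\phi_{n}(X)\bigr)\leq t^{2}\Delta(X).
\]
The last assertion follows because $s\circ(t\circ X)$ has the distribution of $(st)\circ X$.
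\end{IEEEproof}

For many negatively dependent vectors, the closest mixture is a single Poisson distribution.

\begin{cor}\label{cor:sub}
Let $X\in\N^{d}$ have mean $\lambda\in(0,\infty)^d$, and assume that
\begin{equation}
\E\Bigl[\prod_{i}s_{i}^{X_{i}}\Bigr]\leq\exp\sum_{i}\lambda_{i}(s_{i}-1)\qquad\text{for all }s\in[0,\infty)^{d}.\label{eq:gf}
\end{equation}
Then $\Delta(X)=D(X\Vert\Po(\lambda))\leq I(X)/2$, and for $0<t\leq1$
\[
D(t\circ X\Vert\Po(t\lambda))\leq t^{2}\,D(X\Vert\Po(\lambda)).
\]
\end{cor}
\begin{IEEEproof}
With $s_{i}=z_{i}/\lambda_{i}$, condition \eqref{eq:gf} says that $\E_{P}[\Po(z)/\Po(\lambda)]\leq1$. Therefore $\E_{P}[Q/\Po(\lambda)]\leq1$ for all $Q\in\mathcal{C}$. Jensen's inequality gives $D(P\Vert Q)\geq D(P\Vert\Po(\lambda))$.

Condition \eqref{eq:gf} is preserved by thinning, as the substitution $s_{i}\mapsto1-t+ts_{i}$ shows. Now apply Theorems~\ref{thm:stab} and~\ref{thm:main}.
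\end{IEEEproof}

\begin{example}
Let $X$ be a sum of independent Bernoulli variables with parameters $p_{i}\in(0,1)$. Then \eqref{eq:gf} follows from $1+x\leq e^{x}$. Since $\psi(x,1)\leq(x-1)^{2}$, the quantity $I(X)$ is at most the scaled Fisher information of \cite{KHJ}. That paper bounds the latter by $\lambda^{-1}\sum p_{i}^{3}/(1-p_{i})$. Hence
\[
D(X\Vert\Po(\lambda))\leq\frac{1}{2\lambda}\sum_{i}\frac{p_{i}^{3}}{1-p_{i}},
\]
which is half of the bound in \cite{KHJ}.
\end{example}

\begin{example}
A determinantal process on $d$ points with Hermitian kernel $0\preceq K\preceq\mathrm{Id}$ has generating function $\det(\mathrm{Id}+A)$, where $A=K^{1/2}\operatorname{diag}(s_{i}-1)K^{1/2}$. The eigenvalues of $A$ are at least $-1$, so the determinant is at most $\exp(\operatorname{tr}A)$. This is \eqref{eq:gf}. Thinning replaces $K$ by $tK$. So the divergence of the process with kernel $tK$ from its Poisson approximation, divided by $t^{2}$, is nondecreasing on $(0,1]$.
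\end{example}

\section{Poisson--Charlier polynomials of degree 2}

\subsection{The limit under thinning}

Let $X\in\N^{d}$ have finite second moments. Coordinates that vanish almost surely play no role, so we assume $\lambda_{i}>0$. The \emph{pair correlation} is $g_{ij}=m_{ij}/(\lambda_{i}\lambda_{j})$. Define
\begin{equation}
\Delta_{2}(X)=\frac12\inf_{Z}\sum_{i,j}\psi\bigl(m_{ij},\E[Z_{i}Z_{j}]\bigr),\label{eq:D2}
\end{equation}
where $Z$ ranges over random vectors in $[0,\infty)^{d}$ with finitely many values and mean $\lambda$. This number is finite and depends only on the first two moments of $X$. Thinning replaces $(\lambda,m)$ by $(t\lambda,t^{2}m)$, so $\Delta_{2}(t\circ X)=t^{2}\Delta_{2}(X)$.

\begin{thm}\label{thm:moment}
If $X\in\N^{d}$ has finite second moments, then $t^{-2}\Delta(t\circ X)$ decreases to $\Delta_{2}(X)$ as $t\downarrow0$. In particular,
\[
D(X\Vert Q)\geq\Delta_{2}(X)\qquad\text{for every }Q\in\mathcal{C}.
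\]
\end{thm}
\begin{IEEEproof}
Monotonicity is Theorem~\ref{thm:main}. We identify the limit, first for $P$ of finite support.

By \eqref{eq:mecke}, the vector $(r_{i})$ under $P_{t}$ is admissible in \eqref{eq:D2}. Lemma~\ref{lem:der} and convexity of $\psi$ give
\[
u''(t)\geq\sum_{i,j}\psi\bigl(m_{ij},\E_{t}[r_{i}r_{j}]\bigr)\geq2\Delta_{2}(P).
\]
Two integrations give $U(P)\geq\Delta_{2}(P)$. The functional $\Delta_{2}$ is convex, because admissible vectors can be mixed and $\psi$ is convex. By Lemma~\ref{lem:env} we get $\Delta\geq\Delta_{2}$, and therefore $t^{-2}\Delta(P_{t})\geq\Delta_{2}(P)$.

For the opposite bound take an admissible $Z$. We may assume that $Z=\lambda$ with positive probability, since by convexity this restriction does not change the infimum. Then all moments $\E[Z^{k}]$ are positive. The mixture $Q_{t}=\E[\Po(tZ)]$ and the thinned distribution satisfy
\[
Q_{t}(k)=\frac{t^{|k|}}{k!}\bigl(\E[Z^{k}]+O(t)\bigr),\qquad
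P_{t}(k)=\frac{t^{|k|}}{k!}\bigl(a_{0}(k)+O(t)\bigr).
\]
Consider the terms of $D(P_{t}\Vert Q_{t})=\sum_{k}\psi(P_{t}(k),Q_{t}(k))$.
\begin{itemize}
\item For $k=0$ both probabilities are $1-t\sum\lambda_{i}+O(t^{2})$, so the term is $O(t^{4})$.
\item For $k=e_{i}$ both are $t\lambda_{i}+O(t^{2})$, so the term is $O(t^{3})$.
\item The terms with $|k|=2$ add up to $\frac{t^{2}}{2}\sum_{i,j}\psi(m_{ij},\E[Z_{i}Z_{j}])+o(t^{2})$.
\item For $|k|\geq3$, each of the finitely many terms with $P_{t}(k)>0$ is $O(t^{3})$. The others add up to at most $Q_{t}(|k|\geq3)=O(t^{3})$.
\end{itemize}
Hence $\lim t^{-2}\Delta(P_{t})\leq\Delta_{2}(P)$.

Now let $P$ be general. We claim that $\Delta_{2}(P^{(n)})\to\Delta_{2}(P)$. Writing $Z_{i}=\lambda_{i}V_{i}$ gives
\begin{equation}
\Delta_{2}(P)=\frac12\inf_{B}\sum_{i,j}\lambda_{i}\lambda_{j}\,\psi(g_{ij},B_{ij}),\qquad
B_{ij}=\E[V_{i}V_{j}],\quad V_{i}\geq0,\quad\E[V_{i}]=1,\label{eq:D2b}
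\end{equation}
and the set of matrices $B$ does not depend on $P$. The moments of $P^{(n)}$ converge to those of $P$, and $g^{(n)}$ eventually has the same zero entries as $g$. Comparison with $B_{ij}=1$ shows that the infima may be restricted to matrices whose entries are uniformly bounded, and uniformly bounded away from zero wherever $g_{ij}>0$. On such matrices the sums converge uniformly, which proves the claim.

With the second part of Lemma~\ref{lem:env} this gives $\Delta(P)\geq\Delta_{2}(P)$. Applied to $P_{t}$, it gives the lower bound on the limit.

For the upper bound, note that $D(\delta_{k}\Vert\Po(k))\leq|k|$ because $k_{i}!\leq k_{i}^{k_{i}}$. By convexity of divergence, $\Delta(R)\leq\E_{R}|X|$ for every $R$. Split $P$ according to whether $|X|\leq n$, and apply Theorem~\ref{thm:main} to the part where $|X|>n$. Convexity of $\Delta$ gives
\[
t^{-2}\Delta(P_{t})\leq t^{-2}\Delta\bigl((P^{(n)})_{t}\bigr)+\E\bigl[|X|\,1_{|X|>n}\bigr].
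\]
Let $t\downarrow0$ and then $n\to\infty$.
\end{IEEEproof}

The step $U\geq\Delta_{2}$ is a Poisson version of the conditioning argument in information theoretic proofs of de Finetti's theorem; see \cite{BGK}. Theorem~\ref{thm:moment} shows that $\Delta_{2}$ is the largest lower bound on $\Delta$ that scales like $t^{2}$ under thinning. If $\Delta_{2}(X)>0$, it gives the exact rate $\Delta(t\circ X)\sim t^{2}\Delta_{2}(X)$.

\subsection{Two-body entropy}

Under the matrix form of the sign condition in \eqref{eq:HJK}, the infimum in \eqref{eq:D2} can be computed.

\begin{cor}\label{cor:two}
Let $X\in\N^{d}$ have finite second moments and positive means. Then
\begin{equation}
\Delta_{2}(X)=\frac12\sum_{i,j}\lambda_{i}\lambda_{j}\,\psi(g_{ij},1)\label{eq:eq}
\end{equation}
if and only if $\Cov(X)\preceq\operatorname{diag}(\lambda)$. In that case, for every $Q\in\mathcal{C}$,
\begin{equation}
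D(X\Vert Q)\geq\frac12\sum_{i,j}\lambda_{i}\lambda_{j}\,\psi(g_{ij},1)\geq\frac14\sum_{i,j}\lambda_{i}\lambda_{j}(g_{ij}-1)^{2}.\label{eq:twod}
\end{equation}
\end{cor}
\begin{IEEEproof}
The condition on the covariance says that the matrix $f_{ij}=1-g_{ij}$ is positive semidefinite. In \eqref{eq:D2b} we have $B_{ij}=1+A_{ij}$ with $A=\Cov(V)$. Convexity of $\psi$ in its second argument gives
\[
\psi(g_{ij},1+A_{ij})\geq\psi(g_{ij},1)+f_{ij}A_{ij}.
\]
If $f$ is positive semidefinite, then $\sum\lambda_{i}\lambda_{j}f_{ij}A_{ij}\geq0$ by the Schur product theorem. So the infimum is attained at $A=0$.

If $f$ is not positive semidefinite, choose $v$ with $\sum\lambda_{i}\lambda_{j}f_{ij}v_{i}v_{j}<0$. Let $V_{i}=1\pm\varepsilon v_{i}$ with one common fair sign. For small $\varepsilon$ this gives a smaller value than $A=0$, so \eqref{eq:eq} fails.

It remains to prove the last inequality in \eqref{eq:twod}. Since $g_{ii}\geq0$, we have $|f_{ij}|\leq(f_{ii}f_{jj})^{1/2}\leq1$. Thus
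\[
\psi(g_{ij},1)=\sum_{n\geq2}\frac{f_{ij}^{n}}{n(n-1)}.
\]
Each sum $\sum_{i,j}\lambda_{i}\lambda_{j}f_{ij}^{n}$ is nonnegative by the Schur product theorem. We keep only the term $n=2$.
\end{IEEEproof}

Let $C_{n}^{\lambda}$ be the normalized Poisson--Charlier polynomials. The orthonormal polynomials of total degree 2 for $\Po(\lambda)$ have moments
\[
\E\bigl[C_{2}^{\lambda_{i}}(X_{i})\bigr]=\frac{\lambda_{i}(g_{ii}-1)}{\sqrt{2}},\qquad
\E\bigl[C_{1}^{\lambda_{i}}(X_{i})C_{1}^{\lambda_{j}}(X_{j})\bigr]=\sqrt{\lambda_{i}\lambda_{j}}\,(g_{ij}-1)\quad(i<j).
\]
The last expression in \eqref{eq:twod} is half the sum of their squares. So the bound has the form sought in \cite{HV,HJK}, with the constant $1/2$ in every dimension.

\begin{cor}\label{cor:pp}
Let $X$ be a point process on a compact metric space, with finite intensity $\lambda$ and second factorial moment measure $g\cdot(\lambda\otimes\lambda)$. Assume that
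\[
\Var\Bigl(\int\phi\,\mathrm{d}X\Bigr)\leq\int\phi^{2}\,\mathrm{d}\lambda
\]
for all bounded measurable $\phi$. Then \eqref{eq:two} holds.
\end{cor}
\begin{IEEEproof}
Take nested finite partitions that generate the Borel sets, and apply \eqref{eq:twod} to the vectors of cell counts. Their values of $\Delta$ are at most $\Delta(X)$. Their pair correlations are the averages of $g$ over products of cells. These averages lie in $[0,2]$ by the preceding proof, and they converge to $g$ almost everywhere by the martingale convergence theorem. Dominated convergence completes the proof.
\end{IEEEproof}

\begin{example}
For a determinantal process with a continuous positive semidefinite Hermitian kernel $K$ we have
\[
1-g(x,y)=\frac{|K(x,y)|^{2}}{K(x,x)K(y,y)}.
\]
This kernel is positive semidefinite, so Corollary~\ref{cor:pp} applies.
\end{example}

\begin{example}
Consider a stationary process on $\R^{n}$ with density $\rho$, pair correlation $g(x-y)$ and $g-1\in L^{2}$. Assume that its structure factor $S=1+\rho\,\widehat{(g-1)}$ is at most $1$. Apply Corollary~\ref{cor:pp} to the restriction $X_{\Lambda}$ to a cube $\Lambda$. As the cube grows, Fatou's lemma and Plancherel's formula give
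\[
\liminf\frac{\Delta(X_{\Lambda})}{|\Lambda|}\geq\frac{\rho^{2}}{2}\int(g\ln g-g+1)\,\mathrm{d}x
\geq\frac14\int(1-S(\xi))^{2}\frac{\mathrm{d}\xi}{(2\pi)^{n}}.
\]
In particular, the same bounds hold for the specific relative entropy with respect to the Poisson process.
\end{example}

\section{The Gaussian limit}

In \cite{HJK}, inequalities for Hermite polynomials are obtained from the Poisson case by letting the mean tend to infinity. Theorem~\ref{thm:main} admits the same passage. Let $\Phi$ be a standard Gaussian vector in $\R^{d}$, independent of all other variables. Let $\mathcal{G}$ be the class of distributions of $W+\Phi$ for arbitrary random vectors $W$, and put $D(X\Vert\mathcal{G})=\inf_{Q\in\mathcal{G}}D(X\Vert Q)$.

\begin{cor}
For any random vector $X$ in $\R^{d}$ and $0<t\leq1$, the vector $Y=\sqrt{t}\,X+\sqrt{1-t}\,\Phi$ satisfies
\[
D(Y\Vert\mathcal{G})\leq t^{2}D(X\Vert\mathcal{G}).
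\]
If $\E[e^{\langle w,X\rangle}]\leq e^{\Vert w\Vert^{2}/2}$ for all $w\in\R^d$, then $D(Y\Vert\Phi)\leq t^{2}D(X\Vert\Phi)$.
\end{cor}
\begin{IEEEproof}
First let $X$ be bounded. Let $Q$ be the distribution of $W+\Phi$, and let $q$ be its density, which is positive and continuous. With all operations taken coordinatewise, put
\[
N_{n}=\lfloor n+\sqrt{n}X\rfloor,\qquad Q_{n}=\E\bigl[\Po\bigl((n+\sqrt{n}W)^{+}\bigr)\bigr].
\]
For large $n$ we have $N_n\in\N^d$. Let $\tilde{Q}_{n}$ be the distribution of $\lfloor n+\sqrt{n}(W+\Phi)\rfloor$. By data processing, $D(N_{n}\Vert\tilde{Q}_{n})\leq D(X\Vert Q)$.

On the support of $N_{n}$, the point $x=(k-n)/\sqrt{n}$ stays in a fixed compact set. There $n^{d/2}\tilde{Q}_{n}(k)=q(x)+o(1)$ uniformly. For each fixed $R$, Stirling's formula gives
\[
n^{d/2}Q_{n}(k)\geq q(x)-\Pr(\Vert W\Vert>R)-o(1),
\]
also uniformly. Letting $R\to\infty$ we conclude that $\limsup D(N_{n}\Vert Q_{n})\leq D(X\Vert Q)$. By Theorem~\ref{thm:main} there are $Q_{n}'\in\mathcal{C}$ with
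\[
\limsup D(t\circ N_{n}\Vert Q_{n}')\leq t^{2}D(X\Vert Q).
\]

Now rescale by $k\mapsto(k-tn)/\sqrt{tn}$. The rescaled $t\circ N_{n}$ converges in distribution to $Y$. Suppose that $(z_{n}-tn)/\sqrt{tn}\to w$ in $\R^{d}\cup\{\infty\}$. Then the rescaled $\Po(z_{n})$ converges to the distribution of $w+\Phi$ if $w$ is finite, and to $\delta_{\infty}$ otherwise. Along a subsequence the rescaled mixing measures converge. The rescaled $Q_{n}'$ then converges to $cQ'+(1-c)\delta_{\infty}$ with $Q'\in\mathcal{G}$. As in Lemma~\ref{lem:env}, we obtain $D(Y\Vert\mathcal{G})\leq t^{2}D(X\Vert Q)$.

The same compactness argument shows that $D(\cdot\Vert\mathcal{G})$ is weakly lower semicontinuous. So the case of unbounded $X$ follows by conditioning $X$ on large balls.

Finally, assume the bound on $\E[e^{\langle w,X\rangle}]$. It says that the likelihood ratio of $w+\Phi$ to $\Phi$ has mean at most $1$ under the distribution of $X$. As in Corollary~\ref{cor:sub}, this gives $D(X\Vert\mathcal{G})=D(X\Vert\Phi)$. The vector $Y$ satisfies the same bound, and the last assertion follows.
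\end{IEEEproof}

\section{Counterexamples}\label{sec:counter}

The constants in Theorems~\ref{thm:stab} and~\ref{thm:main} cannot be improved. Let $X$ be a Bernoulli variable with parameter $p$. By Corollary~\ref{cor:sub} and a direct calculation,
\[
\Delta(X)=p+(1-p)\ln(1-p),\qquad I(X)-U(X)=-p-\ln(1-p).
\]
Both are asymptotic to $p^{2}/2$ as $p\to0$. So the coefficient of $\Delta$ in \eqref{eq:stab} is optimal. Since $t\circ X$ is Bernoulli with parameter $tp$, the factor $t^{2}$ in \eqref{eq:main} is optimal for every $t$.

In Theorem~\ref{thm:main} one cannot replace $\Delta$ by the divergence from a single Poisson distribution. Let $P=\frac12\delta_{0}+\frac12\Po(2n)$, which has mean $n$. The average divergence of the two components from $\Po(n)$ is $n\ln2$, and mixing lowers it by at most $\ln2$. Hence $U(P_{t})=tn\ln2+O(1)$, and $U(P_{t})/U(P)\to t$ as $n\to\infty$.

The sign condition in Corollary~\ref{cor:two} cannot simply be dropped, even when $Q$ is Poisson. Let $P=(1-n^{-2})\Po(1)+n^{-2}\Po(n)$. As $n\to\infty$ we have $\lambda\to1$ and $g\to2$, so the right-hand side of \eqref{eq:eq} tends to $\psi(2,1)/2>0$. On the other hand,
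\[
U(P)\leq D(P\Vert\Po(1))\leq n^{-2}\psi(n,1)\to0.
\]

\end{document}
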